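\documentclass{article}
\usepackage[margin=1.3in]{geometry}
\usepackage{times,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\OPT}{\operatorname{OPT}}

\title{The Optimal Spectral Bound for Kernel Retrieval,\\ and How Far Kernelized Hashing Is from It}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Que and Kulis stated a retrieval bound for kernelized locality-sensitive hashing (KLSH) in terms of the covariance eigenvalues of the data. We determine the best bound of this kind for any algorithm that sees the query through $m$ kernel evaluations. We assume that the query and the $n$ database items are i.i.d., and that the tail sums of the spectrum lie below an envelope $\tau$ that decays at most polynomially. Our upper and lower bounds match up to constants in $\tau$, $m$, $n$, the approximation factor $1+\epsilon\le2$ and the failure probability $\delta\le0.9$, provided $\delta n\ge1000m$. For decay $j^{-\alpha}$, constant $\delta$, $\epsilon=0$ and $m^\alpha\le n\le e^m$, the optimal worst-case error is $\Theta((m\ln n)^{-(\alpha-1)/2})$. KLSH is far from this. Its stated bound is false, and with parameters chosen from its landmarks its worst-case error is $\Omega((\ln n)^{-(\alpha-1)})$ unless it makes $\Omega(\sqrt n)$ evaluations. Finally, on polynomially large databases with $n\ge m^\alpha$, uniformly sampled landmarks attain the optimal exponent of the mean error exactly when $\alpha\le2$.
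\end{abstract}

\section{Introduction}

Many retrieval systems compare objects with a kernel whose feature map is unavailable. A query can then be examined only by evaluating the kernel against other objects, and these evaluations are often the main cost of a search.

Locality-sensitive hashing \cite{im,charikar} needs explicit vectors. Kernelized LSH \cite{kg} obtains them by comparing every object with $m$ random database items, called landmarks. Jiang, Que and Kulis \cite{jqk} observed that this amounts to kernel PCA followed by ordinary LSH. They stated a retrieval guarantee that depends on the data distribution only through its covariance spectrum, and used it to motivate a lower rank and a monotone transformation of the kernel.

This raises two questions. How much does the spectrum guarantee about retrieval, and does KLSH deliver it? We answer the second in Section~\ref{sec:klsh} and the first in Section~\ref{sec:theory}. Both answers are governed by \emph{hubs}: items that are too rare to affect the spectrum much, but are the nearest neighbors of most queries.

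\subsection{Related work and our contributions}

The closest earlier result is Theorem 3 of \cite{jqk}. Bourrier et al.\ \cite{bourrier} had analyzed search after kernel PCA by the Cauchy--Schwarz inequality. Landmark approximation itself is well understood, both for volume sampling \cite{drvw,gs} and for i.i.d.\ landmarks \cite{ss,hol}. Write $\tau(m)$ for a bound on the spectral mass beyond the first $m$ eigenvalues, decaying at most polynomially. Volume sampling and Cauchy--Schwarz then give a retrieval error of order $\sqrt{\tau(m)}$.

Lower bounds on oracle calls are known for metric search \cite{kl} and for kernel learning \cite{cms,fwy}. They hide a point among many equidistant ones. In our setting this device gives only order $\tau(m)$, which leaves a quadratic gap. Spectral methods for search have also been analyzed for explicit low-dimensional data with Gaussian noise \cite{aakk,ksw}. We know of no earlier matching bounds over all distributions with a given spectral decay.

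We borrow several tools. The fact that central points become hubs in high dimensions is studied in \cite{hubs}. The extra coordinate in our algorithm comes from maximum inner product search \cite{bachrach,ns}. Bounding nearest neighbor distances by coverings is classical \cite{kp}, and the rate we obtain for them is familiar from Gaussian quantization \cite{lp}.

We make three contributions. We refute the bound of \cite{jqk} and show that the worst-case error of KLSH is governed by $\ln n$ in place of $m$. We close the quadratic gap, with a lower bound for all adaptive algorithms and a non-adaptive algorithm that meets it. We also find, for power laws, the exact cost in mean error of sampling landmarks uniformly. These are worst-case results. They do not contradict the experiments of \cite{jqk} or its interpretation of KLSH.

\section{Background: Kernel Retrieval and KLSH}
\label{sec:background}

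An \emph{instance} consists of a domain $\mathcal X$, a positive semidefinite kernel with $\kappa(x,x)=1$, and a distribution $p$ on $\mathcal X$. We identify each point with its feature vector in a separable Hilbert space and put
\[
D(x,y)=1-\kappa(x,y)=\tfrac12\|x-y\|^2 .
\]
The database $x_1,\dots,x_n$ and the query $q$ are drawn independently from $p$, and $y^*$ is a database item nearest to $q$. For $0\le\epsilon\le1$, the error of a returned item $\hat y$ is
\[
\err_\epsilon=(1+\epsilon)\kappa(q,y^*)-\epsilon-\kappa(q,\hat y)
=D(q,\hat y)-(1+\epsilon)D(q,y^*).
\]
Probabilities are over the database, the query and the algorithm.

An \emph{algorithm with $m$ evaluations} may know the instance and the database, and has unlimited computation. It learns about $q$ only from the values $\kappa(q,z)$ at up to $m$ adaptively chosen points $z\in\mathcal X$.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the uncentered covariance operator $\E[x\otimes x]$, and let $V_k$ be the span of its first $k$ eigenvectors. For real $t>0$,
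\begin{equation}\label{eq:tail}
\sum_{j>t}\lambda_j=\min_{\dim V\le t}\E\dist(x,V)^2 .
\end{equation}
Fix $\beta>0$. A \emph{regular envelope} is a nonincreasing function $\tau:(0,\infty)\to(0,1]$ such that $\tau(1)=1$ and $t^\beta\tau(t)$ is nondecreasing. Thus
\begin{equation}\label{eq:regular}
\tau(At)\ge A^{-\beta}\tau(t)\qquad(A\ge1).
\end{equation}
Let $\cP(\tau)$ be the class of instances with $\sum_{j>t}\lambda_j\le\tau(t)$ for all $t>0$. The main example is $\tau(t)=\min\{1,t^{1-\alpha}\}$ with $\alpha>1$, which corresponds to $\lambda_j=O(j^{-\alpha})$. Unless we say otherwise, $c$ and $C$ are positive constants that depend only on $\beta$.

KLSH draws landmarks $z_1,\dots,z_m$ uniformly from the database. Its hash bits have the form $\operatorname{sign}\sum_iw_i\kappa(x,z_i)$. Let $N(x)$ be the norm of the projection of $x$ on the rank-$k$ principal subspace of the landmarks, and set
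\[
\zeta=\sqrt{\lambda_k}+\frac{4(1+\sqrt{\xi/2})}{(\lambda_k-\lambda_{k+1})\sqrt m}.
\]
Theorem 3 of \cite{jqk} assumes $\epsilon,\xi>0$ and $\zeta<1$, and keeps only the items with $N(x)>1-\zeta$. It asserts that, with probability at least $(1-e^{-\xi})/2$,
\begin{equation}\label{eq:jqk}
\kappa(q,\hat y)\ge(1+\epsilon)(1-\zeta)\kappa(q,y^*)-\epsilon-(2+\epsilon)\zeta^2 .
\end{equation}

\section{A Worst-Case View of KLSH}
\label{sec:klsh}

Our examples use a cloud of logarithmic dimension. Put $d=\lceil64\ln n\rceil$ and let $g$ be uniform on $\{\pm d^{-1/2}\}^d$. Points with such a component are called \emph{ordinary}. An ordinary query is \emph{isolated} if $\langle g,g'\rangle\le1/4$ for the component $g'$ of every ordinary database item. By Hoeffding's inequality, each ordinary query fails to be isolated with probability at most $ne^{-d/32}\le1/n$. Throughout, $u_0,u,e,e_1,e_2,\dots$ are orthonormal and orthogonal to the cloud, and the kernel is the inner product.

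\vspace{1mm}
\noindent\textbf{A counterexample.}
The proof of \eqref{eq:jqk} uses $\dist(x,V_k)\le\sqrt{\lambda_k}$ for every $x$. The spectrum controls only the mean square in \eqref{eq:tail}, and the conclusion fails as well.

\begin{proposition}\label{prop:false}
For $\epsilon=0.1$, $\xi=1$ and all large $n$, there are $m$, $k$ and an instance with kernel values in $[0,1]$ and $\zeta<1$ such that, with probability at least $0.99$, no retained item satisfies \eqref{eq:jqk}.
\end{proposition}

\begin{proof}
Give mass $5/n$ to $v=0.99u+\sqrt{1-0.99^2}\,e$ and the remaining mass to the ordinary points $(\sqrt3u+g)/2$. Take $m=\lceil\sqrt n\rceil$ and $k=d+1$. Then $\lambda_k=(1-5/n)/(4d)$ and $\lambda_{k+1}\le5/n$, so $\zeta\to0$.

With probability tending to $1-e^{-5}>0.99$, the database contains $v$, the query is ordinary and isolated, and all landmarks are ordinary. Then $N(v)\le0.99$, so $v$ is discarded. Every other item has similarity at most $13/16$ to $q$. Since $\kappa(q,v)=0.99\sqrt3/2$, the right side of \eqref{eq:jqk} tends to a number above $0.84$.
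\end{proof}

With centered covariances, the same argument applies with $k=d$.

\vspace{1mm}
\noindent\textbf{Other ranks, transformations and thresholds.}
We say that an algorithm is of \emph{KLSH type} if it works as follows.
\begin{enumerate}
\item It draws $m$ uniform landmarks. Using only these, the parameters $n,\tau,\epsilon$ and its own randomness, it chooses an increasing function $F$ that is positive on $(0,1]$, any number of vectors $w\in\R^m$, a seminorm on $\R^m$, and a threshold.
\item It forms $k_x=(F(\kappa(x,z_i)))_{i\le m}$ for each item. It discards $x$ if the seminorm of $k_x$ is at most the threshold. Otherwise it stores the bits $\operatorname{sign}\langle w,k_x\rangle$.
\item Using the query, the landmarks and the stored bits, it shortlists at most $R$ retained items, where $R\ge1$. It returns a shortlisted item or a landmark, for example after exact re-ranking.
\end{enumerate}
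Since $N(x)$ is a seminorm of $k_x$, this covers the low-rank and transformation extensions of \cite{jqk}, with or without discarding and with any code length. It does not cover parameters tuned on the rest of the database.

\begin{theorem}\label{thm:klsh}
Let $\tau$ be a regular envelope.
\begin{enumerate}
\item[(a)] If $n\ge10^5mR$ and $\epsilon\le10^{-3}$, then for every algorithm of KLSH type there is an instance in $\cP(\tau)$ on which $\err_\epsilon\ge c\,\tau(\ln n)$ with probability at least $0.9$.
\item[(b)] Let $n\ge2$ and $\ln n\le m\le n$. Project on the span of $m$ uniform landmarks, keep the items whose projection has norm at least $1-C\tau(\ln n)$, and return the one whose projection makes the smallest angle with that of $q$. For a suitable $C$, this gives $\err_0\le8C\tau(\ln n)$ with probability at least $0.9$ on every instance in $\cP(\tau)$.
\end{enumerate}
\end{theorem}

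Part (b) describes uncentered, full-rank KLSH with Gaussian hyperplanes and infinitely many bits, so the order in (a) is attained in that limit. In the worst case, KLSH gains only a constant factor from all landmarks beyond the first $\ln n$, until $mR$ is of order $n$. This and all remaining proofs are in the appendix.

\section{Theoretical Analysis}
\label{sec:theory}

We now turn to arbitrary algorithms.

\subsection{The optimal performance bound}

For a failure probability $\delta$, put $\tau_\delta=\min\{1,\tau/\delta\}$ and $\ell=\min\{m,\ln n\}$. With the convention $1/0=\infty$, define
\begin{equation}\label{eq:rate}
\cE=\tau_\delta(m)\,G,\qquad
G=\min\left\{\frac1\epsilon,\ \sqrt{\frac{\delta n}{m}},\ \sqrt{\frac{\tau_\delta(\ell)}{\tau_\delta(m)}}\right\}.
\end{equation}
Our main result is that no algorithm does better than $\cE$.

\begin{theorem}\label{thm:lower}
Let $\tau$ be a regular envelope, $m\ge1$, $0\le\epsilon\le1$, $0<\delta\le0.9$ and $\delta n\ge1000m$. There is an instance in $\cP(\tau)$, with a finite domain and kernel values in $[0,1]$, on which every algorithm with $m$ evaluations has
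\[
\Pr[\err_\epsilon\ge c\,\cE]>\delta .
\]
\end{theorem}

Two changes to KLSH attain this bound. The first is to stop normalizing the projected items. Let $P$ be the projection on the span of the landmarks. \emph{Lifted search} returns any item $\hat y$ with
\begin{equation}\label{eq:lift}
\|Pq-\hat y\|^2\le(1+\epsilon/4)\min_i\|Pq-x_i\|^2 .
\end{equation}
This is Euclidean search in $\R^{m+1}$, with query $(Pq,0)$ and items $(Px_i,\|x_i-Px_i\|)$. For $\epsilon>0$ it can be handed to an LSH index, which adds its own failure probability but makes no further kernel evaluations.

The second change is the choice of landmarks. A \emph{volume sample of size $s$} from a list of vectors is a subset of $\min\{s,\text{rank}\}$ of them, drawn with probability proportional to its Gram determinant. Let $\OPT_k$ be the least total squared distance from the list to a subspace of dimension at most $k$.

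\begin{lemma}[Guruswami and Sinop \cite{gs}]\label{lem:gs}
The expected total squared distance from a list of vectors to the span of a volume sample of size $2k$ is at most $2\OPT_k$. A subset of at most $2k$ vectors meeting this bound can also be found deterministically in polynomial time.
\end{lemma}

With $k=\lfloor m/7\rfloor$, our landmarks are the union of three subsets of the database:
\begin{itemize}
\item $T_1$, a volume sample of size $2k$;
\item $T_2$, at most $4k$ items whose span leaves total squared distance at most $2\OPT_{2k}$;
\item $T_3$, the $k$ items farthest from $\spn T_2$.
\end{itemize}
This needs only the kernel matrix of the database, and no knowledge of $p$, $\tau$ or $\delta$.

\begin{theorem}\label{thm:upper}
Let $\tau$ be a regular envelope, $m\ge1$, $0\le\epsilon\le1$, $0<\delta\le0.9$ and $\delta n\ge m$. Lifted search with these landmarks makes at most $m$ non-adaptive evaluations, and on every instance in $\cP(\tau)$,
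\[
\Pr[\err_\epsilon>C\,\cE]\le\delta .
\]
\end{theorem}

\subsection{Discussion and Extensions}

\noindent\textbf{Reading the bound.}
Take $\delta$ constant. In the hard instance, a query has a component of length $a\asymp\sqrt{\tau(m)}$ along one of $200m$ directions, which the algorithm cannot find. Each direction has a rare hub with a much larger component $h$, and choosing the wrong hub costs $ah$. The three terms of $G$ are three limits on $h/a$. The loss $ah$ must exceed the tolerance, of order $\epsilon h^2$. The hubs must be frequent enough to occur in the database. They must also be closer to the query than the ordinary items, the nearest of which is at distance $O(\sqrt{\tau(\ln n)})$.

For $\tau(t)=\min\{1,t^{1-\alpha}\}$ and $\epsilon=0$, the optimal error has order
\[
\begin{cases}
\sqrt n\;m^{1/2-\alpha}, & m\lesssim n\lesssim m^\alpha(\ln m)^{1-\alpha},\\
(m\ln n)^{-(\alpha-1)/2}, & m^\alpha(\ln m)^{1-\alpha}\lesssim n\le e^m,\\
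m^{1-\alpha}, & n\ge e^m .
\end{cases}
\]
It first rises and then falls as the database grows. For fixed $\epsilon>0$ it has order $m^{1-\alpha}$ throughout.

In particular, $O(\gamma^{-2/(\alpha-1)})$ evaluations give error $\gamma<1$ with probability $0.9$ for every $n$. By Theorem~\ref{thm:klsh}, an algorithm of KLSH type needs $m+R=\Omega(\sqrt n)$ for all $n$ up to $\exp(c\gamma^{-1/(\alpha-1)})$. Uniformly in $n$, one cost is polynomial in $1/\gamma$ and the other is exponential in a power of $1/\gamma$.

\vspace{1mm}
\noindent\textbf{Uniform landmarks.}
Our choice of landmarks reads the whole kernel matrix. It is cheaper to adopt lifted search and keep the uniform landmarks of KLSH. For power laws we can say exactly what this costs on average.

\begin{theorem}\label{thm:mean}
Fix $B\ge\alpha>1$. Let $\tau(t)=\min\{1,t^{1-\alpha}\}$ and $m^\alpha\le n\le m^B$, with $m$ large. Constants may depend on $\alpha$ and $B$.
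\begin{enumerate}
\item[(a)] Over all algorithms with $m$ evaluations, the minimax value of $\E\err_0$ on $\cP(\tau)$ is $\Theta\big((m\ln m)^{-(\alpha-1)/2}\big)$.
\item[(b)] Over algorithms that evaluate the query only against $m$ uniformly drawn database items, it has order
\[
\begin{cases}
m^{-(\alpha-1)/2}(\ln m)^{-(\alpha-1)(2-\alpha)/2}, & 1<\alpha<2,\\
m^{-1/2}\ln m, & \alpha=2,\\
m^{-(\alpha-1)/\alpha}, & \alpha>2,
\end{cases}
\]
and lifted search attains this order.
\end{enumerate}
\end{theorem}

Uniform sampling therefore loses only logarithms when $\alpha\le2$. For faster decay it loses a power of $m$, and its exponent never reaches $1$.

\vspace{1mm}
\noindent\textbf{Scope.}
As usual for minimax bounds, the hard instances depend on the parameters. Theorem~\ref{thm:lower} allows evaluations at every point of the domain, but not arbitrary linear measurements of the feature vector. Particular kernels, such as $\chi^2$ or intersection, may admit better bounds. Exponentially decaying envelopes are not regular, and we do not determine their optimal error.

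\section{Conclusion}

For envelopes that decay at most polynomially and $\delta n\ge1000m$, formula \eqref{eq:rate} is, up to constants, the best retrieval guarantee available from $m$ kernel evaluations. Adaptive evaluation does not improve it. KLSH misses it because sign bits cannot distinguish items whose landmark vectors are proportional. One extra coordinate and a better choice of landmarks attain it.

\begin{thebibliography}{99}\small
\bibitem{im} P. Indyk and R. Motwani. Approximate nearest neighbors: towards removing the curse of dimensionality. \emph{STOC}, 1998.
\bibitem{charikar} M. Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.
\bibitem{kg} B. Kulis and K. Grauman. Kernelized locality-sensitive hashing for scalable image search. \emph{ICCV}, 2009.
\bibitem{jqk} K. Jiang, Q. Que and B. Kulis. Revisiting kernelized locality-sensitive hashing for improved large-scale image retrieval. arXiv:1411.4199, 2014.
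\bibitem{bourrier} A. Bourrier, F. Perronnin, R. Gribonval, P. P\'erez and H. J\'egou. Nearest neighbor search for arbitrary kernels with explicit embeddings. INRIA research report, 2012.
\bibitem{drvw} A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. \emph{Theory of Computing}, 2006.
\bibitem{gs} V. Guruswami and A. K. Sinop. Optimal column-based low-rank matrix reconstruction. \emph{SODA}, 2012.
\bibitem{ss} N. Sterge and B. Sriperumbudur. Statistical optimality and computational efficiency of Nystr\"om kernel PCA. arXiv:2105.08875, 2021.
\bibitem{hol} S. Hayakawa, H. Oberhauser and T. Lyons. Sampling-based Nystr\"om approximation and kernel quadrature. arXiv:2301.09517, 2023.
\bibitem{kl} R. Krauthgamer and J. R. Lee. The black-box complexity of nearest-neighbor search. \emph{Theoretical Computer Science}, 2005.
\bibitem{cms} N. Cesa-Bianchi, Y. Mansour and O. Shamir. On the complexity of learning with kernels. arXiv:1411.1158, 2014.
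\bibitem{fwy} M. Fernandez, D. P. Woodruff and T. Yasuda. Tight kernel query complexity of kernel ridge regression and kernel $k$-means clustering. arXiv:1905.06394, 2019.
\bibitem{aakk} A. Abdullah, A. Andoni, R. Kannan and R. Krauthgamer. Spectral approaches to nearest neighbor search. arXiv:1408.0751, 2014.
\bibitem{ksw} R. Kannan, K. Shin and D. Woodruff. SVD provably denoises nearest neighbor data. arXiv:2604.03831, 2026.
\bibitem{hubs} M. Radovanovi\'c, A. Nanopoulos and M. Ivanovi\'c. Hubs in space: popular nearest neighbors in high-dimensional data. \emph{JMLR}, 2010.
\bibitem{bachrach} Y. Bachrach et al. Speeding up the Xbox recommender system using a Euclidean transformation for inner-product spaces. \emph{RecSys}, 2014.
\bibitem{ns} B. Neyshabur and N. Srebro. On symmetric and asymmetric LSHs for inner product search. \emph{ICML}, 2015.
\bibitem{kp} S. R. Kulkarni and S. E. Posner. Rates of convergence of nearest neighbor estimation under arbitrary sampling. \emph{IEEE Trans.\ Information Theory}, 1995.
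\bibitem{lp} H. Luschgy and G. Pag\`es. Functional quantization of Gaussian processes. \emph{J.\ Functional Analysis}, 2002.
\end{thebibliography}

\section*{Appendix}

We begin with three lemmas for the upper bounds. Write
\[
r=\|q-Pq\|,\qquad r_{\max}=\max_i\|x_i-Px_i\|,\qquad \Delta=\|q-y^*\|.
\]

\begin{lemma}\label{lem:det}
Lifted search satisfies $\err_\epsilon\le4r^2+\min\{9r^2/\epsilon,\ 2rr_{\max},\ 3r\Delta\}$.
\end{lemma}

\begin{proof}
Let $q^\perp=q-Pq$. For every $y$ we have $\|q-y\|^2=\|Pq-y\|^2+r^2-2\langle q^\perp,y\rangle$. Also $\|Pq-y^*\|\le\Delta+r$. Hence \eqref{eq:lift} gives
\[
\err_\epsilon\le\frac\epsilon8(\Delta+r)^2-\frac\epsilon2\Delta^2+\langle q^\perp,y^*-\hat y\rangle
\le\frac{r^2}4-\frac\epsilon4\Delta^2+\langle q^\perp,y^*-\hat y\rangle .
\]
The inner product is at most $2rr_{\max}$, since $q^\perp$ is orthogonal to the landmarks. It is also at most $3r(\Delta+r)$, since $\|y^*-\hat y\|\le\|y^*-Pq\|+\|Pq-\hat y\|\le3(\Delta+r)$. Finally, $3r\Delta-\epsilon\Delta^2/4\le9r^2/\epsilon$.
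\end{proof}

A leave-one-out argument carries Lemma~\ref{lem:gs} over to a fresh query.

\begin{lemma}\label{lem:fresh}
For an instance in $\cP(\tau)$, let $T$ be a volume sample of size $2k$ from $s$ i.i.d.\ points. Let $r_T=\dist(q,\spn T)$ for an independent $q\sim p$. For every $t>0$,
\[
\E\min\{r_T^2,t\}\le2\tau(k)+\frac{2kt}{s+1},
\qquad\text{and so}\qquad
\Pr[r_T^2\ge t]\le\frac{2\tau(k)}t+\frac{2k}{s+1}.
\]
\end{lemma}

\begin{proof}
Fix the $s+1$ points, including $q$, and let $T'$ be a volume sample of size $2k$ from all of them. Let $\nu$ be the probability that $T'$ contains the index of $q$. If $\nu<1$, then $T$ and $T'$ have the same cardinality, and $T'$ conditioned on avoiding that index has the law of $T$. Thus in all cases
\[
\E_T\min\{r_T^2,t\}\le\E_{T'}\dist(q,\spn T')^2+\nu t .
\]
Now average over the points. They are exchangeable, so $\E\nu\le2k/(s+1)$. For the same reason, Lemma~\ref{lem:gs} bounds the mean of the first term by $2\E\OPT_k/(s+1)$. Comparing with the fixed subspace $V_k$ gives $\E\OPT_k\le(s+1)\tau(k)$.
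\end{proof}

\begin{lemma}\label{lem:nn}
For a regular envelope $\tau$, an instance in $\cP(\tau)$ and $n\ge2$, we have $\E\Delta^2\le C\tau(\ln n)$.
\end{lemma}

\begin{proof}
Let $k=\lceil\ln n/(2\beta+4)\rceil$, and let $\phi_1,\dots,\phi_k$ be the leading eigenvectors, enlarging the space if necessary. Define
\[
|x|^2=\sum_{j\le k}(j/k)^{\beta+1}\langle x,\phi_j\rangle^2+\dist(x,V_k)^2\le\|x\|^2 .
\]
Since $t^\beta\tau(t)$ is nondecreasing,
\[
\E|q|^2=\frac{\beta+1}{k^{\beta+1}}\int_0^kt^\beta\sum_{j>t}\lambda_j\,dt\le(\beta+1)\tau(k).
\]
The ellipsoid $\{x\in V_k:|x|\le1\}$ contains the Euclidean unit ball of $V_k$. By comparing volumes, it is covered by at most $3^k(k^k/k!)^{(\beta+1)/2}\le e^{(\beta+2)k}\le C\sqrt n$ unit balls. Therefore $\{x:|x|\le t\}$ is covered by $C\sqrt n$ balls of radius $\sqrt2\,t$.

Put $t_i=2^i\sqrt{\tau(k)}$ for $i\ge0$. Assign each unit vector $x$ to the least $i$ with $|x|\le t_i$, and then to the first ball of that cover which contains it. As $\tau(k)\ge k^{-\beta}$, this partitions the sphere into $K\le C\sqrt n\ln(2k)$ cells. The cell of $x$ has squared diameter at most $8t_i^2\le32|x|^2+8\tau(k)$.

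If the cells have masses $p_1,\dots,p_K$, the cell of $q$ contains no database item with probability $\sum_jp_j(1-p_j)^n\le K/n$. Thus
\[
\E\Delta^2\le32\E|q|^2+8\tau(k)+4K/n .
\]
Each term is at most $C\tau(\ln n)$, by \eqref{eq:regular} and $\tau(\ln n)\ge(1+\ln n)^{-\beta}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We have $G\ge1$, $\tau(m)\ge m^{-\beta}$ and $\err_\epsilon\le2$. The claim is therefore trivial if $\tau(m)\ge\delta$ or if $m$ is bounded in terms of $\beta$. So assume that $\delta>\tau(m)\ge m^{-\beta}$, and that $m$ is large enough for $e^{-k/2}\le m^{-\beta}/5\le\delta/5$. Then $\tau_\delta(m)=\tau(m)/\delta$ and $\tau(k)\le C\tau(m)$.

Apply Lemma~\ref{lem:fresh} to $T_1$ with $t=8\tau(k)/\delta$. It gives $r^2\le C\tau_\delta(m)$ except with probability $\delta/4+2\delta/7$. Lemma~\ref{lem:nn}, Markov's inequality and $\Delta\le2$ give $\Delta^2\le C\tau_\delta(\ell)$ except with probability $\delta/4$.

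To bound $r_{\max}$, put $\theta=8n\tau(k)/k$ and $Y_i=\min\{1,\dist(x_i,V_k)^2/\theta\}$. These variables are independent, lie in $[0,1]$, and have total mean at most $k/8$. Hence
\[
\Pr\Big[\sum_iY_i\ge k\Big]\le e^{-k+(e-1)k/8}\le e^{-k/2}\le\delta/5 .
\]
Outside this event, fewer than $k$ items have $Y_i=1$. Adjoining them to $V_k$ shows that $\OPT_{2k}\le k\theta$. The squared distances to $\spn T_2$ then sum to at most $2k\theta$. The $k$ largest belong to landmarks, so $r_{\max}^2\le2\theta\le C\tau_\delta(m)\,\delta n/m$.

The exceptional probabilities sum to less than $\delta$. Substituting the three bounds into Lemma~\ref{lem:det} gives $\err_\epsilon\le C\tau_\delta(m)(1+G)\le2C\cE$.
\end{proof}

We turn to the lower bounds. For $0<a\le h\le1/8$, define ordinary points and hubs by
\begin{equation}\label{eq:points}
x(g,j,a)=\sqrt{1-16h^2-a^2}\,u+4hg+ae_j,\qquad
y_j=\sqrt{1-h^2}\,u+he_j .
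\end{equation}
We call $j$ the \emph{tag} of these points. They are unit vectors, and their inner products are at least $1-33h^2>0$.

\begin{lemma}\label{lem:hub}
Suppose that the database consists of copies of $u_0$ and points of the form \eqref{eq:points} with a common $h$. If $q=x(g,j,a)$ is isolated and $y_j$ is in the database, then every answer other than $y_j$ has $\err_\epsilon\ge ah-10\epsilon h^2$.
\end{lemma}

\begin{proof}
For $i\ne j$,
\[
D(q,y_i)=D_0:=1-\sqrt{(1-16h^2-a^2)(1-h^2)}\le1-\sqrt{1-18h^2}\le10h^2,
\]
whereas $D(q,y_j)=D_0-ah$. An ordinary item $x$ has $D(q,x)\ge8h^2\|g-g'\|^2\ge12h^2$, and $D(q,u_0)=1$. So any other answer has error at least $D_0-(1+\epsilon)(D_0-ah)\ge ah-\epsilon D_0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\mu=2\delta$ if $\delta\le2^{-\beta-1}$, and $\mu=1$ otherwise. Then $\delta<0.95\mu$ and $\mu\le2^{\beta+1}\delta$. We give mass $1-\mu$ to $u_0$ and use $M=200m$ tags. Let $a^2=c_0\tau_\delta(m)$, where $c_0\le1/64$ is small in terms of $\beta$. The domain is the support of the distribution.

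\emph{Case 1: $G>400$.} Since $G>1$, we have $\ell=\ln n<m$. Hence $d+2\le C\ell$ and $d+M+2\le Cm$. Put
\[
h=\frac{aG}{400},\qquad \omega=\frac{a^2}{100h^2}=\frac{1600}{G^2}<0.01 .
\]
Then $a\le h$ and $h^2\le c_0\tau_\delta(\ell)\le1/64$. Spread mass $\mu\omega$ uniformly over the hubs, and mass $\mu(1-\omega)$ uniformly over the points $x(g,j,a)$.

We check the spectrum with \eqref{eq:tail} and \eqref{eq:regular}. For small $c_0$, the mean squared distance to $\spn(u_0,u)$ is at most
\[
17\mu h^2\le17\cdot2^{\beta+1}c_0\tau(\ell)\le\tau(d+2).
\]
This handles $2\le t<d+2$. If $\mu=1$, we can omit $u_0$, which also handles $1\le t<2$. If $\mu<1$, that range is handled by $\spn(u_0)$, since $\mu\le2^{-\beta}\le\tau(2)$. After adjoining the $d$ cloud directions to $\spn(u_0,u)$, the mean squared distance is at most
\[
\mu(a^2+\omega h^2)\le2^{\beta+2}c_0\tau(m)\le\tau(d+M+2).
\]
This handles $d+2\le t<d+M+2$, and beyond that the tail is zero. So the instance is in $\cP(\tau)$.

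Consider an ordinary query $x(g,j,a)$. Fix the database, the algorithm's randomness and $g$, leaving $j$ uniform. An evaluation at $z$ returns a base value determined by $g$ and $z$, plus $a\langle e_j,z\rangle$. The second term vanishes unless $z$ has tag $j$. Run the algorithm on the base values. The points it evaluates and the item it returns carry at most $m+1$ tags, which do not depend on $j$. If $j$ is not among them, the true run is identical and does not return $y_j$. So $y_j$ is returned with probability at most $(m+1)/M\le0.01$.

Since $G^2\le\delta n/m$, we have $n\mu\omega/M\ge8$, and $y_j$ is absent from the database with probability at most $e^{-8}$. The query fails to be isolated with probability at most $1/n\le0.001$. Thus, with probability at least $0.95\mu>\delta$, the query is ordinary, Lemma~\ref{lem:hub} applies, and the answer is not $y_j$. As $\epsilon h\le a/400$,
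\[
\err_\epsilon\ge ah/2=c_0\cE/800 .
\]

\emph{Case 2: $G\le400$.} Here the usual hiding argument suffices. Take $h=a$, spread mass $\mu$ uniformly over the hubs, and use no ordinary points. The dimension is at most $M+2$, and the mean squared distance to $\spn(u_0,u)$ is $\mu a^2\le\tau(M+2)$. The range $1\le t<2$ is handled as before, so the instance is in $\cP(\tau)$.

A query $y_j$ is absent from the database with probability at most $e^{-n\mu/M}\le e^{-5}$. By the argument with base values, it is returned with probability at most $0.01$. Thus, with probability at least $0.95\mu>\delta$, we have $D(q,y^*)=0$ and $\err_\epsilon\ge a^2\ge c_0\cE/400$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:klsh}]
(a) Put $\rho=\tau(d+2)/4\ge c\tau(\ln n)$ and $\gamma=\rho/408$. The ordinary points are $\sqrt{1-\rho}\,u+\sqrt\rho\,g$. The rare points are
\[
v_i=(1-i\gamma)u+\sqrt{1-(1-i\gamma)^2}\,e\qquad(1\le i\le51).
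\]
For $i\le50$, let $p_i$ give mass $5/n$ to the \emph{target} $v_i$, mass $1/(200m)$ to the \emph{decoy} $v_{i+1}$, and the rest uniformly to the ordinary points. The dimension is $d+2$, and every point has squared distance at most $\rho$ to $\spn(u)$. So each of these instances is in $\cP(\tau)$.

For an isolated ordinary query,
\[
\kappa(q,v_i)=(1-i\gamma)\sqrt{1-\rho}\ge(1-\rho/8)(1-5\rho/8)\ge1-3\rho/4\qquad(i\le51),
\]
while ordinary items have similarity at most $1-3\rho/4$. If the target is in the database, every other answer therefore has $\err_\epsilon\ge\gamma\sqrt{1-\rho}-\epsilon\rho\ge\rho/1000$.

Choose $i\le50$ uniformly. The query or some landmark is rare with probability at most $(m+1)(1/(200m)+5/n)\le0.011$. The target is absent, or an ordinary query is not isolated, with probability at most $e^{-5}+1/n\le0.007$.

Given that all landmarks are ordinary, they and the algorithm's parameters are independent of $i$. Moreover,
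\[
k_{v_j}=F\big((1-j\gamma)\sqrt{1-\rho}\big)\,(1,\dots,1)\qquad(j\le51).
\]
So all rare points receive the same bits, and their seminorms are monotone in $j$. The threshold separates $v_i$ from $v_{i+1}$ for at most one $i$, an event of probability at most $0.02$.

Suppose it does not separate them. Condition on $i$, the query, the algorithm's randomness, the ordinary items and the positions of the rare items. This determines the shortlist. Each rare item is still the target with probability at most $(5/n)\cdot200m$. So the shortlist contains a target with probability at most $1000mR/n\le0.01$.

The exceptional probabilities sum to less than $0.1$, so some fixed $i$ proves the claim.

(b) Write $\theta=C\tau(\ln n)$. We may assume $\theta<1$, since otherwise the claim is trivial. For large $C$ this forces $m\ge\ln n\ge100$. The span of the landmarks contains that of any volume sample of them. Lemma~\ref{lem:fresh} with $s=m$ and $k=\lfloor m/100\rfloor$, together with Lemma~\ref{lem:nn}, therefore gives $(r+\Delta)^2\le\theta$ with probability at least $0.9$, if $C$ is large.

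On this event $y^*$ is retained, because $1-\|Py^*\|\le\|y^*-Py^*\|^2\le(r+\Delta)^2$. For a retained $y$, put $\bar y=Py/\|Py\|$. Then $\|y-\bar y\|^2=2-2\|Py\|\le2\theta$. The algorithm maximizes $\langle Pq,\bar y\rangle=\langle q,\bar y\rangle$, so it minimizes $\|q-\bar y\|$. Hence $\|q-\hat y\|\le\Delta+2\sqrt{2\theta}\le4\sqrt\theta$, and $\err_0\le8\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mean}]
(a) The lower bound is Theorem~\ref{thm:lower} with $\delta=1/2$, since $\err_0\ge0$, $n/m\ge m^{\alpha-1}$ and $\ln n\asymp\ln m$. For the landmarks of Theorem~\ref{thm:upper}, Lemma~\ref{lem:fresh} with $t=1$ gives $\E r^2\le Cm^{1-\alpha}$. By Lemma~\ref{lem:det}, $\E\err_0\le4\E r^2+3\sqrt{\E r^2\,\E\Delta^2}$, and Lemma~\ref{lem:nn} completes the bound.

(b) \emph{Upper bound.} Put $\delta_0=m^{-(\alpha-1)/\alpha}$ and $\sigma=(\ln m)^{1-\alpha}$, so that $\delta_0<\sigma<1$. For each $\delta\in(0,1/2)$, with probability at least $1-2\delta$,
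\[
r\le C\min\{1,(\delta_0/\delta)^{\alpha/2}\}
\qquad\text{and}\qquad
\Delta\le C\min\{1,\sqrt{\sigma/\delta}\}.
\]
The first bound is trivial for $\delta\le\delta_0$. Otherwise it follows from Lemma~\ref{lem:fresh} with $s=m$, $k=\lfloor\delta m/4\rfloor$ and $t=4\tau(k)/\delta$. The second follows from Lemma~\ref{lem:nn}. By Lemma~\ref{lem:det}, these bound every quantile of $\err_0$. Integrating over $\delta$ gives
\[
\E\err_0\le C\Big(\delta_0+\int_{\delta_0}^{\sigma}(\delta_0/\delta)^{\alpha/2}\,d\delta+\delta_0^{\alpha/2}\sigma^{1-\alpha/2}\Big).
\]
This has order $\delta_0^{\alpha/2}\sigma^{1-\alpha/2}$ for $\alpha<2$, order $\delta_0\ln m$ for $\alpha=2$, and order $\delta_0$ for $\alpha>2$, as claimed.

\emph{Lower bound.} Use \eqref{eq:points} with $h=1/8$, and let $c_0\le1/64$ be a small constant. For each integer $i$ with
\begin{equation}\label{eq:blocks}
m^{1/\alpha}\le2^i\le m\,\tau(d+2),
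\end{equation}
create a block of $2^i$ tags and put $a_i^2=c_0m2^{-i\alpha}\le h^2$. For each tag $j$ in block $i$, spread mass $c_0/m$ uniformly over the points $x(g,j,a_i)$, and give mass $c_0/n$ to $y_j$. The remaining mass goes to $u_0$.

The mass away from $u_0$ is at most $4c_0\tau(d+2)$, which verifies the envelope for $t<d+2$. For $t\ge d+2$, take the span of $u_0$, $u$, the cloud, and the blocks with $2^i\le t/4$. Its dimension is at most $t$: if any block is included, then $t\ge4m^{1/\alpha}\ge2(d+2)$. Since $1/n\le m^{-\alpha}\le2^{-i\alpha}$, an omitted block contributes at most $2c_02^{i(1-\alpha)}$ to the mean squared distance. These contributions sum to at most $t^{1-\alpha}$ for small $c_0$. So the instance is in $\cP(\tau)$.

Call a pair $(g,j)$ \emph{hidden} if no landmark has tag $j$, the hub $y_j$ is among the other $n-m\ge n/2$ items, and the corresponding query is isolated. The first two events are independent, so each pair is hidden with probability at least
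\[
(1-2c_0)(1-e^{-c_0/2})-1/n\ge c_0/10 .
\]
Fix the database, the landmarks, the algorithm's randomness, $g$ and a block $i$. All hidden queries with this $g$ and block give the same $m$ kernel values, and so receive the same answer. At most one of them receives its own hub. By Lemma~\ref{lem:hub}, the others have error at least $a_ih$. Therefore
\[
\E\err_0\ge\sum_i\frac{c_0}{m}\Big(\frac{c_02^i}{10}-1\Big)a_ih
\ge c\,m^{-1/2}\sum_i2^{i(1-\alpha/2)} ,
\]
where $i$ ranges over \eqref{eq:blocks}. For $\alpha<2$ the largest block, of size $\asymp m(\ln m)^{1-\alpha}$, gives the claimed order. For $\alpha=2$ there are $\Theta(\ln m)$ equal terms. For $\alpha>2$ the smallest block, of size $\asymp m^{1/\alpha}$, gives it.
\end{proof}

\end{document}
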